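# A WEAKER QUALIFICATION CONDITION FOR CONVEX TANGENT CONE CALCULUS, AND A CHARACTERIZATION OF THE CLARKE CONE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Ward proved sum and chain rules for the Michel–Penot tangent cone, assuming that Clarke tangent cones are transversal. We prove these rules when only the Michel–Penot cones are transversal and the corresponding difference of Clarke cones has an interior point. The setting is Banach space, with a compactly epi-Lipschitz hypothesis and Ward's properness and growth assumptions. The new condition does not imply metric subregularity, and the rules also hold for a family of strictly larger convex cones. We then consider all convex cones between the Clarke and contingent cones that obey an intersection rule and a linear image rule. On closed compactly epi-Lipschitz sets, which include all closed sets in finite dimensions, we show that Clarke's is the only such cone whose own transversality suffices for the intersection rule, and we determine all the maximal ones.

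**1. Introduction.** A calculus rule in nonsmooth analysis uses tangent cones twice: in its qualification condition and in its conclusion. In both places one would like the cone to be large. This paper asks how large it can be if it is to remain convex. Throughout, $E$ and $E_1$ are real Banach spaces.

DEFINITION 1.1. Let $x_0\in C\subset E$.

(a) The *contingent cone* $K_C(x_0)$ consists of all $y$ with $\liminf_{t\downarrow0}t^{-1}d(x_0+ty,C)=0$. Replacing $\liminf$ by $\lim$ gives the *Ursescu cone* $k_C(x_0)$.

(b) The *Clarke cone* $T_C(x_0)$ consists of all $y$ such that $t_j^{-1}d(x_j+t_jy,C)\to0$ whenever $x_j\to x_0$ in $C$ and $t_j\to0^+$.

(c) The *prototangent* or *Michel–Penot cone* $P_C(x_0)$ [**14**, **16**] is defined as in (b), using only sequences for which $t_j^{-1}(x_j-x_0)$ converges.

One has $T\subset P\subset k\subset K$, and $T$ and $P$ are convex. A tangent cone $A$ determines a directional derivative and a subgradient set by
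$$f^A(x_0;y):=\inf\{r\mid (y,r)\in A_{\operatorname{epi}f}(x_0,f(x_0))\},\qquad \partial^Af(x_0):=\{x^*\mid x^*\le f^A(x_0;\cdot)\}.$$

Let $F\colon E\to E_1$ be strictly differentiable at $x_0$ with derivative $L$. For extended-real-valued functions $f_1$ and $f_2$ put
$$\Delta^A:=L\operatorname{dom}f_1^A(x_0;\cdot)-\operatorname{dom}f_2^A(F(x_0);\cdot).\tag{1.1}$$
Ward [**18**, Theorem 5.1] proved that
$$\partial^P(f_1+f_2\circ F)(x_0)\subset\partial^Pf_1(x_0)+L^*\partial^Pf_2(F(x_0))\tag{1.2}$$
provided that $\Delta^T=E_1$, that $F$ is strictly differentiable near $x_0$, that both functions are Lipschitz-like, and that $f_1^K(x_0;\cdot)$ and $(f_2\circ F)^K(x_0;\cdot)$ are proper. He showed that $\Delta^P=E_1$ is not enough, and suggested that the Clarke cone has a unique role in such hypotheses. (For the second cone treated in his theorem, see Remark 4.3(b).) Two questions remain.

(Q1) How much of the Clarke cone does the hypothesis need?

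(Q2) How far can $P$ be enlarged in the conclusion?

Our Theorem 4.1 replaces $\Delta^T=E_1$ by
$$\Delta^P=E_1\quad\text{and}\quad\operatorname{int}\Delta^T\ne\varnothing.\tag{1.3}$$
In finite dimensions, therefore, the Clarke cones matter only through their linear spans. We keep the properness assumption, but the epigraph of $f_1$ need only be locally closed, and that of $f_2$ locally closed and compactly epi-Lipschitz. Moreover, $P$ can be replaced in both (1.2) and (1.3) by any member of a family of larger convex cones $R^X$.

Two converse theorems concern *admissible* cones. These are the convex cones between $T$ and $K$ that obey an intersection rule and a linear image rule, the operations on which Ward's calculus rests (Definition 5.1). On closed compactly epi-Lipschitz sets we prove the following.

(i) If the intersection rule for an admissible $A$ holds whenever the $A$-cones are transversal, then $A=T$ (Theorem 5.3). Thus the Clarke part of (1.3) cannot be deleted for any other admissible cone.

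(ii) Every admissible cone lies in a maximal one, and the maximal ones are $2^{2^{\aleph_0}}$ specified members of the family $R^X$. Among admissible subcones of $k$, the cone $P$ is the largest (Theorem 6.2).

Since [**18**], qualification conditions have mainly been weakened to metric subregularity, or subtransversality, and to conditions implying it [**2**, **3**, **4**, **8**, **11**, **15**]. Example 3.5 satisfies (1.3) but is not subtransversal, and it also violates Penot's interiority condition [**16**, Proposition 5.4]. Treiman [**17**] constructed infinitely many convex tangent cones, with the Clarke and Michel–Penot type cones as extremes; ours lie beyond $P$. That $T$ has the property in (i) is known [**18**, **20**]. Ward's example and Bressan's [**7**] exclude particular alternatives to $T$, whereas (i) excludes all admissible ones.

The cones $R^X$ are introduced in §2. We prove an inversion theorem and an intersection formula in §3 and derive the calculus in §4. Statements (i) and (ii) occupy §§5 and 6.

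We write $B$ for a closed unit ball, $N_\delta(x)$ for an open ball, and $C^0$ for the negative polar of a cone $C$. The compact space of free ultrafilters on $\mathbb N$ is $\mathbb N^*$, and $\tau_n:=2^{-n}$. Base points are omitted when they are clear.

**2. Convex tangent cones larger than $P$.** Passing to recession directions is a familiar way to obtain convexity [**13**, **16**, **18**]. We do this after fixing a scale. Clarke-type cones attached to a fixed infinitesimal scale appear in [**12**].

DEFINITION 2.1. For $x_0\in C\subset E$, $\omega\in\mathbb N^*$ and nonempty $X\subset\mathbb N^*$, let
$$C_\omega:=\{z\mid \lim\nolimits_\omega\tau_n^{-1}d(x_0+\tau_nz,C)=0\},$$
$$R^\omega_C:=\{y\mid C_\omega+\mathbb R_+y\subset C_\omega\},\qquad R^X_C:=\bigcap_{\omega\in X}R_C^\omega .$$

Equivalently, $z\in C_\omega$ when $z=\lim_\omega\tau_n^{-1}(x_n-x_0)$ for some $x_n\in C$. The set $C_\omega$ is closed, $k_C\subset C_\omega\subset K_C$, and $(C\times D)_\omega=C_\omega\times D_\omega$. Since $0\in C_\omega$, it follows that $R^X_C$ is a closed convex subcone of $K_C$ and that $R^X_{C\times D}=R^X_C\times R^X_D$.

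PROPOSITION 2.2. *We have $P=R^{\mathbb N^*}$. Hence $P\subset R^X\subset K$ for every nonempty $X$.*

PROOF. Let $y\in P_C$ and $z=\lim_\omega\tau_n^{-1}(x_n-x_0)$ with $x_n\in C$. Suppose $z+y\notin C_\omega$. Then there is a subsequence along which $\tau_n^{-1}(x_n-x_0)\to z$ while $\tau_n^{-1}d(x_n+\tau_ny,C)$ stays away from $0$. This is impossible. As $P_C$ is a cone, $P_C\subset R_C^\omega$.

If $y\notin P_C$, there are $x_j\in C$, $t_j\to0^+$ and $\varepsilon>0$ with $t_j^{-1}(x_j-x_0)\to z$ and $d(x_j+t_jy,C)\ge\varepsilon t_j$. After passing to a subsequence, $t_j=\lambda_j\tau_{n_j}$ with $n_j$ strictly increasing and $\lambda_j\to\lambda\in[1,2]$. If $\omega$ contains $\{n_j\}$, then $\lambda z\in C_\omega$ and $\lambda z+\lambda y\notin C_\omega$. □

EXAMPLE 2.3. Let $X$ consist of the ultrafilters containing all sets of density one. Put $\psi(x):=d(x,\mathbb R\setminus[1,2])$ and
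$$f(x):=\sum_{m\ge1}\tau_{m^2}\,\psi(x/\tau_{m^2}).$$
This function is 1-Lipschitz. The limit $\lim_\omega\tau_n^{-1}f(\tau_nz)$ is $0$ if $\omega\in X$, and is $\psi(z)$ if $\omega$ contains the set of squares. Consequently $\partial^{R^X}f(0)=\{0\}$, while $\partial^Pf(0)=\partial^Tf(0)=[-1,1]$.

For linear images we use a variant of [**18**, (2.12)]; related inner calmness conditions are studied in [**2**]. Let $x_0\in S\subset E$, and let $M\colon E\to E_1$ be continuous and linear. The condition is:

(2.1) *If $t_j\to0^+$, $x_j\in S$, and $t_j^{-1}M(x_j-x_0)$ converges, then $t_j^{-1}(x_j-x_0)$ has a convergent subsequence.*

PROPOSITION 2.4. *Suppose that* (2.1) *holds for $S$, or for a subset $S'\ni x_0$ of $S$ with $M(S')=M(S)$. Then $M(R^X_S(x_0))\subset R^X_{M(S)}(Mx_0)$.*

PROOF. It suffices to show that $(M(S))_\omega=M(S_\omega)$, and the inclusion $\supset$ is clear. Given $w\in(M(S))_\omega$, choose $z_n$ with $x_0+\tau_nz_n\in S'$ and $\lim_\omega Mz_n=w$.

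Suppose $z_n$ has no limit along $\omega$. By completeness there is $\varepsilon>0$ such that $\{n\mid\|z_n-z\|>\varepsilon\}\in\omega$ for every $z$. We can then select inductively an $\varepsilon$-separated subsequence with $Mz_{n_j}\to w$, contrary to (2.1). Hence $z:=\lim_\omega z_n$ exists. It lies in $S_\omega$, and $Mz=w$. □

**3. A directional inversion theorem and tangent cone inclusions.**

DEFINITION 3.1. (a) As in [**18**], $F\colon E\to E_1$ is *strictly differentiable* at $x_0$, with continuous linear derivative $L$, if for every $y$
$$t^{-1}[F(x+ty')-F(x)]\to Ly\quad\text{as }(x,y',t)\to(x_0,y,0^+).$$

(b) A set $D$ is *compactly epi-Lipschitz* (CEL) at $w_0\in D$ [**6**] if there are a compact set $Q$ and $\delta>0$ such that
$$(D\cap N_\delta(w_0))+sB\subset D+sQ\qquad(0<s<\delta).\tag{3.1}$$

Taking $y=0$ in (a) shows that $F$ is Lipschitz near $x_0$. All subsets of finite-dimensional spaces are CEL. So are the epi-Lipschitz-like sets used in [**18**] (see [**5**]), and so are finite products of CEL sets.

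In Theorems 3.2 and 3.3, $F$ is strictly differentiable at $x_0\in C$ with derivative $L$, and $w_0:=F(x_0)\in D$. The sets $C$ and $D$ are closed near $x_0$ and $w_0$, and $D$ is CEL at $w_0$. We put $S:=C\cap F^{-1}(D)$.

The first theorem is a directional regularity estimate, of the general kind studied in [**1**, **10**]. Its proof is a Lyusternik–Graves iteration.

THEOREM 3.2. *Let $\theta\in\operatorname{int}(LT_C-T_D)$. There are $\eta,c>0$ such that, for $x\in C\cap N_\eta(x_0)$, $w\in D\cap N_\eta(w_0)$ and $0<t<\eta$,*
$$\|F(x)-w+t\theta\|\le\eta t\quad\text{implies}\quad d(x,S)\le ct.$$

PROOF. Write $G(x,w):=F(x)-w$ and use the maximum norm on $E\times E_1$. With $Q$ as in (3.1), choose $\beta>0$ so that $\theta-\beta Q\subset LT_C-T_D$. Cover this compact set by finitely many balls of radius $\beta/4$ with centers $Lu_j-v_j$, where $u_j\in T_C$ and $v_j\in T_D$.

We claim that there are $c,\delta_1>0$ with the following property. If $p=(x,w)\in C\times D$ is within $\delta_1$ of $(x_0,w_0)$, $0<s<\delta_1$, and $\|b\|\le\beta$, then some $p'\in C\times D$ satisfies
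$$\|p'-p\|\le cs,\qquad\|G(p')-G(p)-s(\theta+b)\|\le\beta s/2.\tag{3.2}$$

Indeed, (3.1) gives $q\in Q$ with $\tilde w:=w-sb-s\beta q\in D$. Choose $j$ with $\|Lu_j-v_j-\theta+\beta q\|\le\beta/4$. Clarke tangency provides points
$$x'=x+su_j+o(s)\in C,\qquad w'=\tilde w+sv_j+o(s)\in D.$$
Here $o(s)/s\to0$ uniformly as $\delta_1\to0$, because there are only finitely many $j$. By strict differentiability,
$$G(x',w')-G(x,w)=s(Lu_j-v_j+\beta q+b)+o(s).$$
This proves the claim.

Shrink $\delta_1$ so that $C\times D$ has closed intersection with the closed $\delta_1$-ball about $(x_0,w_0)$. Choose $0<\eta\le\beta/2$ with $(1+c)\eta<\delta_1$. Put $t_i:=2^{-i}t$ and $p_0:=(x,w)$. Given $p_i$ with $\|G(p_i)+t_i\theta\|\le\beta t_i/2$, apply (3.2) with
$$s:=t_{i+1},\qquad b:=-(G(p_i)+t_i\theta)/t_{i+1}.$$
We obtain $p_{i+1}$ with $\|p_{i+1}-p_i\|\le ct_{i+1}$ and $\|G(p_{i+1})+t_{i+1}\theta\|\le\beta t_{i+1}/2$. The total displacement is at most $ct$, so the construction never leaves the $\delta_1$-ball. The limit of the $p_i$ lies in $C\times D$ and is a zero of $G$. □

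Ward's hypothesis corresponds to $\theta=0$. When $\theta\ne0$, the theorem corrects only residuals that point roughly along $-\theta$. The role of the larger cones is to move any small residual into that direction.

THEOREM 3.3. *Let $A=R^X$, and assume that*
$$LA_C-A_D=E_1,\qquad\operatorname{int}(LT_C-T_D)\ne\varnothing.\tag{3.3}$$
*Then $S_\omega=C_\omega\cap L^{-1}(D_\omega)$ for each $\omega\in X$, and*
$$A_C\cap L^{-1}(A_D)\subset A_S,\qquad (A_S)^0\subset(A_C)^0+L^*(A_D)^0.\tag{3.4}$$

PROOF. Differentiability gives $S_\omega\subset C_\omega\cap L^{-1}(D_\omega)$. For the converse, fix $\theta\in\operatorname{int}(LT_C-T_D)$ and write $-\theta=Lu-v$ with $u\in A_C$ and $v\in A_D$.

Let $z\in C_\omega$, $Lz\in D_\omega$ and $\sigma>0$. Then $z+\sigma u\in C_\omega$ and $Lz+\sigma v\in D_\omega$. Let $x_n\in C$ and $w_n\in D$ represent these two vectors. We have
$$\lim\nolimits_\omega\tau_n^{-1}(F(x_n)-w_n)=-\sigma\theta.$$
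Theorem 3.2 with $t=\sigma\tau_n$ gives $d(x_n,S)\le c\sigma\tau_n$ for all $n$ in a member of $\omega$. Therefore
$$\lim\nolimits_\omega\tau_n^{-1}d(x_0+\tau_nz,S)\le\sigma(\|u\|+c).$$
Letting $\sigma\downarrow0$ yields $z\in S_\omega$.

The first inclusion in (3.4) follows from the formula for $S_\omega$. For the second, recall that closed convex cones $\Gamma,\Gamma_1$ in Banach spaces with $L\Gamma-\Gamma_1=E_1$ satisfy $(\Gamma\cap L^{-1}\Gamma_1)^0=\Gamma^0+L^*\Gamma_1^0$ [**21**, Theorem 2.8.3]. □

REMARK 3.4. The formula for $S_\omega$ is immediate under the subregularity estimate
$$d(x,S)\le c\,d(F(x),D)\quad\text{for }x\in C\text{ near }x_0.\tag{3.5}$$
Thus (3.5) may be substituted for the second half of (3.3). However, (3.3) does not imply (3.5), even when $A=P$.

EXAMPLE 3.5. Define a continuous nondecreasing function $\varphi$ on $\mathbb R$ as follows. Outside the intervals $[2^{-j},2^{-j}+2\cdot4^{-j}]$, $j\ge2$, let $\varphi(a)=a$. On the two halves of each interval give it slopes $0$ and $2$, in that order. Put $Z:=\{0\}\cup\{2^{-j}-8^{-j}\mid j\ge2\}$ and
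$$C:=\{(a,b,0)\mid b\ge\varphi(a)\},\qquad D:=\mathbb R\times Z\times\mathbb R.$$
Let $F$ be the identity and $x_0=0$. Since $\varphi'(0)=1$, we have $P_C=\{(a,b,0)\mid b\ge a\}$. Also $(0,1,0)\in T_C$ and $\mathbb R\times\{0\}\times\mathbb R\subset T_D$. Hence (3.3) holds for $A=P$.

The point $(2^{-j}+4^{-j},2^{-j},0)\in C$ is within $8^{-j}$ of $D$. Its distance from $C\cap D$ is at least $4^{-j}$, because each point of $C\cap D$ has either $a<2^{-j}$ or $b\ge2^{-j}+4^{-j}$. So (3.5) fails. By Theorem 3.2 with $\theta=0$, Ward's condition $T_C-T_D=\mathbb R^3$ fails too. Penot's condition fails because neither set has interior points.

**4. Calculus for directional derivatives and subgradients.** In this section $A=R^X$ for an arbitrary nonempty $X\subset\mathbb N^*$; the choice $A=P$ is included. We use the convention $\infty-\infty=\infty$.

THEOREM 4.1. *Let $F\colon E\to E_1$ be strictly differentiable at $x_0$ with derivative $L$. Let $f_1\colon E\to\overline{\mathbb R}$ and $f_2\colon E_1\to\overline{\mathbb R}$ be finite at $x_0$ and $F(x_0)$, respectively. Suppose their epigraphs are closed near the corresponding points, and $\operatorname{epi}f_2$ is CEL there. In the notation* (1.1), *assume*
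$$\Delta^A=E_1,\qquad\operatorname{int}\Delta^T\ne\varnothing.\tag{4.1}$$
*Put $f:=f_1+f_2\circ F$.*

(a) *If $f_1^K(x_0;\cdot)$ and $(f_2\circ F)^K(x_0;\cdot)$ are proper, then for all $y\in E$*
$$f^A(x_0;y)\le f_1^A(x_0;y)+f_2^A(F(x_0);Ly),\tag{4.2}$$
*and*
$$\partial^Af(x_0)\subset\partial^Af_1(x_0)+L^*\partial^Af_2(F(x_0)).\tag{4.3}$$

(b) *If $x_0$ is a local minimizer of $f$, the right side of* (4.3) *contains $0$. No properness is needed for this.*

PROOF. Put $C:=\operatorname{epi}f_1\times\mathbb R$ and $D:=\operatorname{epi}f_2$, and define
$$\tilde F(x,r_1,r_2):=(F(x),r_2),\qquad M(x,r_1,r_2):=(x,r_1+r_2).$$
The base point is $(x_0,f_1(x_0),f_2(F(x_0)))$. Let $\tilde L$ be the derivative of $\tilde F$ there. Then
$$\tilde LA_C-A_D=\Delta^A\times\mathbb R,\qquad \tilde LT_C-T_D=\Delta^T\times\mathbb R.$$
So Theorem 3.3 applies to $S:=C\cap\tilde F^{-1}(D)$. Also $M(S)=\operatorname{epi}f$.

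Under the assumption in (a), we verify (2.1). Suppose
$$(x_0+t_jy_j,\ f_1(x_0)+t_ja_j,\ f_2(F(x_0))+t_jb_j)\in S,$$
where $y_j$ and $a_j+b_j$ converge. Properness makes $a_j$ and $b_j$ bounded below. Both are therefore bounded, as required. Proposition 2.4 and (3.4) now give
$$M(A_C\cap\tilde L^{-1}(A_D))\subset M(A_S)\subset A_{\operatorname{epi}f},$$
which implies (4.2).

If $x^*\in\partial^Af(x_0)$, then $(x^*,-1,-1)=M^*(x^*,-1)\in(A_S)^0$. By (3.4),
$$(x^*,-1,-1)=(x_1^*,-1,0)+(L^*x_2^*,0,-1)$$
with $(x_i^*,-1)\in(A_{\operatorname{epi}f_i})^0$. This proves (4.3).

In case (b), $r_1+r_2\ge0$ on $K_S\supset A_S$. Hence $(0,-1,-1)\in(A_S)^0$, and the same decomposition applies. □

Ward's second chain rule [**18**, Theorem 5.4] improves in the same way. Let $f_1,\dots,f_m\colon E\to\mathbb R\cup\{+\infty\}$ be finite at $x_0$, and write $f=(f_1,\dots,f_m)$. Let $\Phi\colon\mathbb R^m\to\overline{\mathbb R}$ be l.s.c. and finite at $f(x_0)$, with $\Phi(f(x))\le\Phi(a)$ whenever $f(x)\le a\in\mathbb R^m$. A function of $m$ arguments is given the value $+\infty$ when one argument is $+\infty$. Put $h:=\Phi\circ f$ and
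$$\Theta^A:=\{((y,a_i))_{i=1}^m\mid y\in E,\ a\in\operatorname{dom}\Phi^A(f(x_0);\cdot)\}-\prod_{i=1}^mA_{\operatorname{epi}f_i}.$$
Define $\Theta^T$ similarly. Ward's qualification condition is $\Theta^T=(E\times\mathbb R)^m$.

THEOREM 4.2. *Suppose that each $\operatorname{epi}f_i$ is closed near, and CEL at, $(x_0,f_i(x_0))$, and that each $f_i^K(x_0;\cdot)$ is proper. Suppose that, whenever $t_j\to0^+$ and $y_j$ converges, the quotients $t_j^{-1}[f_i(x_0+t_jy_j)-f_i(x_0)]$ are bounded above if the corresponding quotients of $h$ are. If*
$$\Theta^A=(E\times\mathbb R)^m,\qquad\operatorname{int}\Theta^T\neq\varnothing,$$
*then*
$$h^A(x_0;y)\le\Phi^A\big(f(x_0);f_1^A(x_0;y),\dots,f_m^A(x_0;y)\big).$$
*Moreover, for each $x^*\in\partial^Ah(x_0)$ there are $\lambda\in\partial^A\Phi(f(x_0))$ and $x_1^*,\dots,x_m^*$ with $(x_i^*,-\lambda_i)\in(A_{\operatorname{epi}f_i})^0$ and $x^*=\sum_ix_i^*$.*

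PROOF. Apply Theorem 3.3 with $C:=E\times\operatorname{epi}\Phi$, $D:=\prod_i\operatorname{epi}f_i$, and the linear map $(x,a,r)\mapsto((x,a_i))_i$. Let $M(x,a,r):=(x,r)$, and let $S'$ be the part of $S$ on which $a=f(x)$. Then $M(S')=M(S)=\operatorname{epi}h$. The properness and growth assumptions give (2.1) for $S'$, so $M(A_S)\subset A_{\operatorname{epi}h}$.

The numbers $a_i:=f_i^A(x_0;y)$ exceed $-\infty$. If one of them is $+\infty$, the asserted inequality is trivial. Otherwise (3.4) puts $(y,a,r)$ in $A_S$ for every real $r\ge\Phi^A(f(x_0);a)$, and the inequality follows. For the last assertion, decompose $(x^*,0,-1)\in(A_S)^0$ by (3.4). □

REMARK 4.3. (a) As in [**18**], equality holds in (4.2) and (4.3) if in addition $f_i^A=f_i^K$ at the base points. Indeed, under the properness assumption,
$$f^A(x_0;y)\ge f^K(x_0;y)\ge f_1^K(x_0;y)+f_2^K(F(x_0);Ly).$$

(b) Theorem 5.1 of [**18**] is also stated for the recession cone $k^\infty$ of $k$. That part fails as printed. The Lipschitz functions $-|x|\sin^2\log|x|$ and $-|x|\cos^2\log|x|$ both have $k^\infty$-subgradient set $\{0\}$ at the origin, while their sum has $[-1,1]$. We have not seen the text of the corrigendum [**19**] and claim no priority for this observation.

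**5. The role of the Clarke cone.** In this section and the next, the sets to which cones are assigned are closed and contain the origin, which is always the base point.

DEFINITION 5.1. Suppose that $A$ assigns to each such set $C$, in each Banach space, a convex cone with $T_C\subset A_C\subset K_C$. We call $A$ *admissible* if the following hold for continuous linear maps $L$ and $M$.

(I) If $D$ is CEL and $LT_C-T_D=E_1$, then $A_C\cap L^{-1}(A_D)\subset A_{C\cap L^{-1}(D)}$.

(II) If (2.1) holds and $M(S)$ is closed, then $M(A_S)\subset A_{M(S)}$.

Rule (I) is the chain rule for indicator functions under Ward's qualification condition. Rule (II) is a case of the image property, in the subsequence form used to prove [**18**, Theorem 5.1]. Everything below remains valid, with the same proofs, if only finite-dimensional spaces are allowed. The CEL assumption is then automatic.

Every $R^X$ is admissible, by Proposition 2.4 and Theorem 3.3. So is $T$. To check (I), let $x_j\to0$ in $C\cap L^{-1}(D)$, $t_j\to0^+$, and $y\in T_C\cap L^{-1}(T_D)$. There are points $x_j+t_jy+o(t_j)\in C$ and $Lx_j+t_jLy+o(t_j)\in D$, and Theorem 3.2 with $\theta=0$ applies to them. To check (II), suppose $x_j\in S$ and $Mx_j\to0$. Choose $t_j\to0^+$ with $t_j^{-1}Mx_j\to0$. Applying (2.1) to each subsequence gives $x_j\to0$, and (II) follows from the definition of $T$.

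We first replace a set by the epigraph of a locally Lipschitz function.

LEMMA 5.2. *Let $C\subset E$ be CEL. There are $\rho\colon E\to[0,\infty]$ and $c>0$ with the following properties.*

(a) *On a neighborhood of $0$, $\rho$ is 1-Lipschitz and $c^{-1}d(\cdot,C)\le\rho\le d(\cdot,C)$.*

(b) *The set $H:=\operatorname{epi}\rho$ is closed and CEL, and $(0,1)\in\operatorname{int}T_H$.*

(c) *For every admissible $A$, we have $A_C\times\{0\}\subset A_H$.*

PROOF. Enlarge $Q$ in (3.1) to a compact convex set containing $0$, and choose $c$ with $Q\subset cB$. Let $\Lambda:=\{(rq,r)\mid r\ge0,\ q\in Q\}$ and $H:=(C\times\{0\})+\Lambda$. This set is closed, and it is the epigraph of
$$\rho(x):=\inf\{r\ge0\mid x\in C+rQ\}.$$
Clearly $d(\cdot,C)\le c\rho$, and (3.1) gives $\rho(x)\le\|x\|$ near $0$.

For $x,x'$ near $0$, write $x=p+\rho(x)q$ with $p\in C$ and $q\in Q$. Then $p$ is near $0$, so $p+x'-x\in C+\|x'-x\|Q$. Convexity of $Q$ yields $\rho(x')\le\rho(x)+\|x'-x\|$. Since $\rho$ vanishes on $C$, (a) follows. The remaining assertions of (b) hold for the epigraph of any function that is Lipschitz near $0$.

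Let $y\in A_C$. Apply (I) to $E\times\Lambda$, the projection onto its first factor, and the CEL set $C$. This gives $(y,0,0)\in A_{C\times\Lambda}$. The map $(p,v,r)\mapsto(p+v,r)$ carries $C\times\Lambda$ onto $H$, and it satisfies (2.1) because $Q$ is compact. Now (II) gives (c). □

THEOREM 5.3. *Let $A$ be admissible. Suppose that* (I) *remains true when its hypothesis $LT_C-T_D=E_1$ is replaced by $LA_C-A_D=E_1$. Then $A_C=T_C$ for every closed CEL set $C$.*

The proof turns a single vector of $A_C\setminus T_C$ into a horizontal tangent to every sufficiently fine planar grid. The concluding use of crossed lines and interlaced sets is suggested by [**18**, Theorem 1.2 and Remark 4.7(d)].

PROOF. Call the strengthened rule (I′). Suppose $y\in A_C\setminus T_C$, and take $H$ and $c$ from Lemma 5.2.

*Step 1: points at which a tangent direction leaves $H$.* There are $x_n\to0$ in $C$, $s_n\to0^+$, and $\varepsilon>0$ with $d(x_n+s_ny,C)\ge\varepsilon s_n$. Put $e:=(y,\varepsilon/(2c))$. Lemma 5.2 and convexity give $e\in\operatorname{int}A_H$.

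For large $n$, the segment from $(x_n,0)$ to $(x_n,0)+s_ne$ begins in $H$ and ends outside $H$. Let $h_n$ be its last point in $H$. After passing to a subsequence, we have numbers $0<\gamma_n\le2^{-n}$ such that
$$h_n\in H,\qquad\|h_n\|\le4^{-n},\qquad h_n+\sigma e\notin H\quad(0<\sigma<\gamma_n).\tag{5.1}$$

*Step 2: tangents to a grid.* Put $I_1:=[1/2,\infty)$ and $I_n:=[2^{-n},2^{1-n}]$ for $n\ge2$. Call a closed set $Z\subset\mathbb R_+$ *fine* if it contains $0$ and meets $[u,u+\gamma_n/n]$ for all $n$ and all $u\in I_n$. For fine $Z$ let
$$\Gamma:=(\mathbb R_+\times Z)\cup(Z\times\mathbb R_+).$$
We show that $(1,0)\in A_\Gamma$.

In $(E\times\mathbb R)\times\mathbb R^2$, let $W_n$ consist of the points
$$\big(h_n+\sigma e,\ s+\sigma,\ u+\alpha\min(\sigma,\gamma_n)\big),\tag{5.2}$$
where
$$\sigma\ge0,\quad(s,u)\in\Gamma,\quad u\in I_n,\quad0\le\alpha\le1/n,\quad u+\alpha\gamma_n\in Z.$$
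Let $W_\infty:=\{(\sigma e,s+\sigma,0)\mid s,\sigma\ge0\}$ and $W:=W_\infty\cup\bigcup_nW_n$.

The parameters range over closed sets, and the last two coordinates in (5.2) bound $\sigma$, $s$ and $u$. Hence each $W_n$ is closed, and any limit of points from $W_{n_j}$ with $n_j\to\infty$ lies in the closed set $W_\infty$. So $W$ is closed.

Increasing $\sigma$ by $t$ moves a point of $W_n$ by $t(e,1,0)$, apart from an error of at most $t/n$ in the last coordinate. On $W_\infty$ there is no error. Points of $W_n$ have last coordinate at least $2^{-n}$, so only large $n$ occur near the origin. Therefore $(e,1,0)\in T_W$.

Let $L$ be the projection onto $E\times\mathbb R$. The cone $LA_W-A_H$ contains $e-A_H$, which is a neighborhood of $0$. It is therefore the whole space, and (I′) gives
$$(e,1,0)\in A_S,\qquad S:=W\cap L^{-1}(H).$$

Let $M$ be the projection onto $\mathbb R^2$. By (5.1), a point (5.2) of $S$ has either $\sigma=0$ or $\sigma\ge\gamma_n$. In the first case it projects to $(s,u)\in\Gamma$. In the second it projects into $\mathbb R_+\times Z$, as does $W_\infty$. Conversely, since $Z$ is fine, every point of $\Gamma$ is obtained with $\sigma=0$. Thus $M(S)=\Gamma$.

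To check (2.1), write
$$h_n+\sigma e=2^{-n}(2^nh_n)+\sigma e.$$
The set $\{2^nh_n\}\cup\{0\}$ is compact, and both $2^{-n}$ and $\sigma$ are bounded by the norm of the projected point. On $W_\infty$ only the term $\sigma e$ occurs. Hence (2.1) holds, and (II) yields $(1,0)\in A_\Gamma$.

*Step 3: the contradiction.* Interchanging the coordinates preserves $\Gamma$. By (II) and convexity, $\mathbb R^2_+\subset A_\Gamma$. Now apply (I′) to the sets $\mathbb R$ and $\Gamma$ and the map $t\mapsto(t,t)$. Its hypothesis holds because $\mathbb R(1,1)-\mathbb R_+^2=\mathbb R^2$. We obtain $1\in A_Z$ for every fine $Z$.

The required mesh is bounded below on each interval $[a,\infty)$ with $a>0$. So there are fine sets $Z,Z'$ with no accumulation points in $(0,\infty)$ whose nonzero elements are, respectively, all rational and all irrational. Then $A_Z-A_{Z'}=\mathbb R$, and (I′) gives
$$1\in A_{Z\cap Z'}\subset K_{\{0\}}=\{0\}.$$
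This is absurd. □

**6. The maximal admissible cones.** We return to admissible cones in general. Inclusions and equalities between tangent cones now refer to their values on closed CEL sets. The main step is to show that finitely many tangent vectors are approximately recession directions at a common scale.

LEMMA 6.1. *Let $A$ be admissible. For $i=1,\dots,N$, let $C_i$ be a CEL subset of a Banach space $E_i$, let $\rho_i$ be as in Lemma* 5.2, *and let $y_i\in A_{C_i}$ and $z_i\in E_i$. Then*
$$\liminf_{t\downarrow0}\ \max_i\ t^{-1}[\rho_i(tz_i+ty_i)-\rho_i(tz_i)]\le0.$$
*If $A\subset k$, the same holds with $\limsup$.*

PROOF. Put
$$g(v,u):=\max_i\,[\rho_i(uz_i+vy_i)-\rho_i(uz_i)].$$
Choose $u_0>0$ so that, for $(v,u)\in[0,2u_0]^2$, all arguments lie in the neighborhoods of Lemma 5.2(a). On this square $g$ is $\ell$-Lipschitz for the sum norm, for some $\ell$, and $g(0,u)=0$. Fix $\varepsilon>0$ and set
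$$\kappa:=\frac{\varepsilon}{2(\ell+\varepsilon)},\qquad U:=\{u\in(0,u_0)\mid g(u,u)>2\varepsilon u\},$$
$$\mu(u):=\min_{0\le v\le u}[g(v,u)-\varepsilon v]\qquad(0\le u\le u_0).$$
The function $\mu$ is continuous and nonpositive. If $u\in U$ and $u\le v\le(1+2\kappa)u$, the Lipschitz estimate gives $g(v,u)-\varepsilon v\ge0$. Hence
$$g(v,u)-\varepsilon v\ge\mu(u)\qquad(u\in U,\ 0\le v\le(1+2\kappa)u).\tag{6.1}$$

Let $\phi$ be the Euclidean distance to the complement in $\mathbb R^2$ of
$$\{(s,u)\in U\times U\mid s<2u,\ u<2s\},$$
and let $\Sigma:=\{(s,u,r)\in\mathbb R_+^3\mid r\ge\phi(s,u)\}$. We claim that $(1,0,0)\in A_\Sigma$.

Write $\bar u:=\min(u,u_0)$. Let $W$ be the closed set of points $(s,u,r,v,a,p_1,\dots,p_N)$ in $\mathbb R^5\times\prod_i(E_i\times\mathbb R)$ that satisfy
$$s,u,r\ge0,\qquad0\le v\le\bar u+\kappa s,\qquad p_i=(\bar uz_i+vy_i,\ a+\rho_i(\bar uz_i)),$$
$$r\ge\phi(s,u)+\frac{a-\varepsilon v-\mu(\bar u)}{\varepsilon\kappa}.\tag{6.2}$$
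Put $H_i:=\operatorname{epi}\rho_i$. Let $W_j$ be the part of $W$ on which $p_i\in H_i$ for all $i\le j$, so that $W_0=W$. Consider the vectors
$$w:=(1,0,0,\kappa,0,((\kappa y_i,0))_i),\qquad w':=(0,0,(\varepsilon\kappa)^{-1},0,1,((0,1))_i).$$

Because $\phi$ is 1-Lipschitz, $W+\mathbb R_+w\subset W$. Hence $w\in T_W\subset A_W$. Also $W_j+\mathbb R_+w'\subset W_j$, so $w'\in T_{W_j}$ for each $j$. The projection onto the coordinate $p_{j+1}$ sends $w'$ into $\operatorname{int}T_{H_{j+1}}$, which verifies the hypothesis of (I). It sends $w$ into $A_{H_{j+1}}$, by Lemma 5.2(c). Applying (I) successively gives $w\in A_{W_N}$.

Let $M$ be the projection onto $(s,u,r)$. The additional constraints defining $W_N$ say exactly that $a\ge g(v,\bar u)$. Given a point of $\Sigma$, choose $v$ attaining $\mu(\bar u)$ and put $a=g(v,\bar u)$. This shows that $\Sigma\subset M(W_N)$.

Conversely, consider a point of $W_N$. If $\phi(s,u)=0$, it projects into $\Sigma$ because $r\ge0$. Otherwise $u\in U$ and $s<2u$, and then (6.1) and (6.2) give $r\ge\phi(s,u)$. Thus $M(W_N)=\Sigma$.

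The set $W_N$ lies in a finite-dimensional subspace, and on it
$$0\le v\le u+\kappa s,\qquad-\|z_1\|u\le a\le\varepsilon\kappa r+\varepsilon v,\qquad0\le\rho_i(\bar uz_i)\le\|z_i\|u.$$
These bounds imply (2.1). The claim now follows from (II).

The set $\Sigma$ is symmetric in $s$ and $u$. By (II) and convexity, $(1,1,0)\in A_\Sigma\subset K_\Sigma$. Consequently $\phi(t,t)/t\to0$ along some sequence $t\downarrow0$. If $A\subset k$, this holds along every such sequence.

On the other hand, suppose $t<u_0/2$ and $g(t,t)\ge3\varepsilon t$. For $|u-t|\le\kappa t/2$ we have
$$g(u,u)-2\varepsilon u\ge\varepsilon t-(\ell+\varepsilon)\kappa t>0,$$
so $u\in U$. As $\kappa\le1/2$, it follows that $\phi(t,t)\ge\kappa t/2$. Therefore $\liminf_{t\downarrow 0} g(t,t)/t\le3\varepsilon$, with $\limsup$ in place of $\liminf$ if $A\subset k$. Let $\varepsilon\downarrow0$. □

The shift $n\mapsto n+1$ induces a homeomorphism $\omega\mapsto\omega+1$ of $\mathbb N^*$. A set $Y\subset\mathbb N^*$ is *invariant* if $Y+1=Y$, and *minimal* if it is minimal among nonempty closed invariant sets. By compactness, every nonempty closed invariant set contains a minimal one. The minimal sets are the minimal left ideals of $(\beta\mathbb N,+)$, of which there are $2^{2^{\aleph_0}}$ [**9**, Theorem 6.9].

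THEOREM 6.2. *On closed CEL sets the following hold.*

(a) *Every admissible $A$ is contained in $R^Y$ for some minimal $Y$.*

(b) *The map $Y\mapsto R^Y$ is a bijection from the minimal sets onto the maximal admissible cones. Each of these cones strictly contains $P$, and there is no largest admissible cone.*

(c) *If $A$ is admissible and $A\subset k$, then $A\subset P$.*

(d) *If $A$ is admissible and $k_C=K_C$, then $A_C\subset P_C$.*

PROOF. For a CEL set $C$ and $\rho$ as in Lemma 5.2, put $\rho_\omega(z):=\lim_\omega\tau_n^{-1}\rho(\tau_nz)$. Then $C_\omega=\rho_\omega^{-1}(0)$ and $H_\omega=\operatorname{epi}\rho_\omega$. Applying Lemma 5.2(c) to the admissible cone $R^\omega$, we find that
$$y\in R_C^\omega\iff\rho_\omega(z+sy)\le\rho_\omega(z)\quad\text{for all }z\text{ and all }s\ge0.\tag{6.3}$$

(a) Let $X(A):=\{\omega\mid A\subset R^\omega\}$. This set is closed by (6.3), since $\omega\mapsto\rho_\omega(z)$ is continuous. It is invariant because $C_{\omega+1}=2C_\omega$. It remains to show that it is nonempty.

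Consider all subsets of $(0,1)$ of the form
$$\{t\in(0,\varepsilon)\mid\rho(tz+ty)\le\rho(tz)+\varepsilon t\},$$
where $C$, $\rho$, $z$, $y\in A_C$ and $0<\varepsilon<1$ vary. By Lemma 6.1 they have the finite intersection property. Let $\mathcal U$ be an ultrafilter containing them; it converges to $0$.

Write $t=\lambda(t)\tau_{n(t)}$ with $1\le\lambda(t)<2$. Let $\omega\in\mathbb N^*$ be the image of $\mathcal U$ under $n(\cdot)$, and let $\lambda:=\lim_{\mathcal U}\lambda(t)$. Local Lipschitz continuity gives
$$\lim\nolimits_{\mathcal U}t^{-1}\rho(tz)=\lambda^{-1}\rho_\omega(\lambda z).$$
Hence $\rho_\omega(\lambda z+\lambda y)\le\rho_\omega(\lambda z)$ for all $z$ and all $y\in A_C$. Since $A_C$ is a cone, (6.3) shows that $\omega\in X(A)$.

(b) We first show that, for a nonempty closed invariant set $X$,
$$R^X\subset R^\omega\quad\text{implies}\quad\omega\in X.\tag{6.4}$$
If $\omega\notin X$, choose $I\in\omega$ belonging to no member of $X$. By invariance, no translate of $I$ belongs to a member of $X$. Let
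$$C:=\mathbb R_+\setminus\bigcup_{n\in I}(\tau_n,2\tau_n).$$
For $z>0$, the set $\{n\mid\tau_nz\notin C\}$ lies in a translate of $I$. Thus $C_{\omega'}=\mathbb R_+$ for all $\omega'\in X$, and $1\in R_C^X$. But $3/2\notin C_\omega$, so $1\notin R^\omega_C$. This proves (6.4).

Now let $Y$ be minimal and $R^Y\subset A$, with $A$ admissible. By (a), $A\subset R^{Y'}$ for some minimal $Y'$. By (6.4), $Y'\subset Y$. Hence $Y'=Y$ and $A=R^Y$, so $R^Y$ is maximal. Part (a) shows that there are no other maximal cones. By (6.4), the cones $R^Y$ differ from one another and from $P=R^{\mathbb N^*}$.

(c) The last assertion of Lemma 6.1 gives the right side of (6.3) for every $\omega$ and every $y\in A_C$. Apply Proposition 2.2.

(d) If $k_C=K_C$, all the sets $C_\omega$ coincide. So $R^Y_C=P_C$ for every $Y$, and (a) applies. □

**7. Conclusions.** Ward's chain rules do not need transversality of Clarke cones. Under the closedness, compactness, properness and growth assumptions of §4, transversality may be tested with $P$ or with any $R^X$, provided that the difference of the Clarke cones has an interior point. Within the admissible class, and on closed CEL sets, that proviso can be deleted only for the Clarke cone itself. In the same class, the cones $R^Y$ with $Y$ minimal cannot be enlarged. Both converse theorems use the image rule (II); we make no claim about cones required to satisfy only a sum or intersection rule.
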